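# Lowest Walrasian Prices for Bid Tables: A Counterexample and a Second-Price Formula

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bid table describes a bidder who values a bundle by assigning its items optimally to several unit-demand agents. The main theorem of Day and Raghavan states that a certain linear program, the Dual Pricing Problem, yields the lowest Walrasian equilibrium prices for such bidders. That statement is false: with two bidders and two items, the program can return prices that support no equilibrium.

We prove a corrected theorem for all nonnegative bid tables and all positive integer supplies. Among the optimal solutions of the ordinary assignment dual, take one with the greatest total agent surplus. Let each bidder offer, for each item, the most that one of her agents could pay while keeping its surplus. The lowest Walrasian price of the item is then the second-highest offer. The proof is short, and its only outside ingredient is duality for the assignment problem. The same tools reprove Day and Raghavan's gross substitutes theorem in full.

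## 1 Introduction

The assignment problem is both a network optimization problem and a model of a market. When every bidder wants a single item, its optimal dual solutions give the Walrasian equilibrium prices. These form a lattice (Shapley and Shubik, 1971), and an ascending auction finds the lowest of them (Demange et al., 1986).

Day and Raghavan study bidders who each control several unit-demand agents. The dual still gives equilibrium prices, but they may all be too high, because agents of the same bidder bid against one another. Their main result, Theorem 5.2, asserts that deleting these self-competition constraints and maximizing surplus gives the lowest equilibrium prices. Its proof relies on their Theorem 3.1, that bid tables have the gross substitutes property.

**Theorem 5.2 of Day and Raghavan is false as stated, so we cannot give a simpler proof of it.** In this paper we give a counterexample and then obtain the intended conclusion, in the same generality, with a corrected pricing rule. The correction changes the order of two operations. One should first maximize surplus with all constraints in place, and only then discard self-competition, holding the surpluses fixed. The second operation amounts to a second-price rule for each item.

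The existence of lowest prices is known. The usual route shows that these valuations are gross substitutes (Lehmann et al., 2001), invokes the existence theorem of Kelso and Crawford (1982), and applies the lattice theorem of Gul and Stacchetti (1999). The last paper also expresses lowest prices as marginal welfare gains. A second route minimizes the Lyapunov function of Ausubel (2006) by discrete convex analysis; see Murota and Shioura (2026). Closest to our work are Milgrom (2009), who treats a richer language of assignment messages by linear programming duality, and Eickhoff et al. (2024), who find lowest prices by a flow-based auction when all agents of a bidder are identical.

We borrow the Lyapunov function from Ausubel and the operation in Lemma 2.1 from Shapley and Shubik. Our contributions are the counterexample, the second-price formula, and its proof; we know of no earlier statement of the first two. The proof needs no substitutes theory, exchange property, alternating path, or convergence argument. One inequality between real numbers describes all equilibrium prices, and the lowest can be read off.

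We set up the model in §2 and reprove the gross substitutes theorem in §3. The counterexample is in §4 and the corrected theorem, whose proof uses only §2, is in §5. We conclude in §6.

## 2 Bid Tables and Linear Prices

Let $I$ be a finite set of items, with $\sigma_i\ge 1$ identical units of item $i$. Each bidder $j$ in a finite nonempty set $J$ controls a finite nonempty set $K_j$ of agents. These sets are disjoint, and their union is $K$. Agent $k$ bids $b_{ik}\ge0$ for item $i$. An *assignment* gives each agent at most one unit and uses at most $\sigma_i$ units of each item $i$.

A *bundle* is an integer vector $x$ with $0\le x\le\sigma$. Its value $v_j(x)$ is the largest total bid of an assignment to $K_j$ that uses only units in $x$. At prices $p$, write

$$u_j(x,p)=v_j(x)-p\cdot x,\qquad U_j(p)=\max_x u_j(x,p),$$

and let $D_j(p)$ be the set of maximizing, or *demanded*, bundles.

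An *allocation* is a list of bundles $(x^j)$ with $\sum_jx^j\le\sigma$. The largest possible value $z$ of $\sum_jv_j(x^j)$ is the largest total bid of an assignment to $K$. Allocations attaining $z$ are *efficient*.

**Definition:** An allocation and a price vector $p\ge0$ form a *Walrasian equilibrium* if $x^j\in D_j(p)$ for every $j$ and every item with an unsold unit has price zero. We then call $p$ *Walrasian*. It is the *lowest* Walrasian vector if $p\le p'$ for every Walrasian $p'$.

Day and Raghavan do not state the condition on unsold units. Our counterexample does not use it, and Corollary 5.2 shows that dropping it leaves the lowest prices unchanged.

We write $a^+=\max(a,0)$, and use $\wedge$ and $\vee$ for componentwise minimum and maximum. We take one fact from the literature. It is linear programming duality together with the total unimodularity of bipartite incidence matrices (see Nemhauser and Wolsey, 1999).

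**Assignment duality.** *For any real weights $w_{ik}$, the largest weight of an assignment equals the minimum of $\sigma\cdot r+\sum_ks_k$ over all $r,s\ge0$ with $r_i+s_k\ge w_{ik}$ for all $i,k$. The minimum is attained.*

A *cover* of a set of agents is a pair $(q,s)\ge0$ with $q_i+s_k\ge b_{ik}$ for every item $i$ and every agent $k$ in the set. We call $s_k$ the *surplus* of agent $k$. The *cost* of the cover is $c(q,s)=\sigma\cdot q+\sum_ks_k$. Duality gives

$$z=\min\{c(q,s): (q,s)\text{ covers }K\}.\tag{D}$$

For a single bidder and any real price vector $p$, it gives

$$\sigma\cdot p+U_j(p)=\min\{c(q,s):(q,s)\text{ covers }K_j,\ q\ge p\}.\tag{1}$$

To check (1), first let $p\ge0$. Unused units can be dropped from a bundle at no loss, so $U_j(p)$ is the largest weight of an assignment to $K_j$ with weights $b_{ik}-p_i$. Apply duality and put $q=p+r$.

For general $p$, neither side of (1) changes when negative prices are replaced by zero. On the right this is because $q\ge0$. The left side equals $\max_x[v_j(x)+p\cdot(\sigma-x)]$, and it is optimal to take every unit of an item whose price is not positive.

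**Lemma 2.1.** *If $(q,s)$ and $(q',s')$ cover the same agents, then so do $(q\wedge q',s\vee s')$ and $(q\vee q',s\wedge s')$. The two new covers have the same total cost as the two old ones.*

*Proof.* The number $(q_i\wedge q_i')+(s_k\vee s_k')$ is at least one of $q_i+s_k$ and $q_i'+s_k'$, and hence at least $b_{ik}$. The other pair is symmetric. The costs agree because $(a\wedge a')+(a\vee a')=a+a'$. $\square$

## 3 Gross Substitutes from Duality

This section proves Theorem 3.1 of Day and Raghavan. The ideas are known: Milgrom (2009) derives submodularity of indirect utility from the dual program, and Ausubel and Milgrom (2002) connect submodularity with gross substitutes. We give the whole argument, since little remains to be done after §2.

**Definition:** Bidder $j$ has the *gross substitutes property* if, whenever $p'\ge p$ and $x\in D_j(p)$, some $x'\in D_j(p')$ has $x'_i\ge x_i$ for every $i$ with $p_i'=p_i$.

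**Lemma 3.1.** *For all real price vectors $p$ and $p'$,*

$$U_j(p\wedge p')+U_j(p\vee p')\le U_j(p)+U_j(p').$$

*Proof.* Apply Lemma 2.1 to covers that are optimal in (1) for $p$ and for $p'$. The resulting covers are feasible for $p\wedge p'$ and for $p\vee p'$. The terms involving $\sigma$ on the left of (1) cancel. $\square$

**Theorem 3.2.** *Every bid table has the gross substitutes property.*

*Proof.* Treat each unit as a separate item, with the bids and prices of its original item. Bundles are now sets. Let $T$ consist of the units of $x$ whose prices did not rise, and put $\hat p=p'-\mathbf 1_T$. Then $\hat p\wedge p=p-\mathbf 1_T$ and $\hat p\vee p=p'$. Since $x\in D_j(p)$ contains $T$, we have $U_j(p-\mathbf 1_T)\ge U_j(p)+|T|$.

For any $x'\in D_j(\hat p)$, Lemma 3.1 therefore gives

$$U_j(p')+|T|\ \le\ U_j(\hat p)\ =\ u_j(x',p')+|x'\cap T|.$$

But $u_j(x',p')\le U_j(p')$ and $|x'\cap T|\le|T|$. Both must be equalities, so $x'\in D_j(p')$ and $T\subseteq x'$. $\square$

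Day and Raghavan build $x'$ by repeated exchanges, because a solver run at $p'$ may return the wrong demanded bundle. The proof above is also constructive. If the units to be retained are discounted, every optimal bundle is a correct one.

## 4 The Dual Pricing Problem

Fix an optimal assignment. In our notation, the Dual Pricing Problem of Day and Raghavan is

$$
\begin{aligned}
\max\ \ &\textstyle\sum_{k\in K}s_k &&&&\text{(DPP)}\\
\text{subject to}\ \ &\textstyle\sigma\cdot p+\sum_{k\in K}s_k=z,\\
&p_i+s_k=b_{ik}&&\text{if $k$ is assigned $i$,}\\
&s_k=0&&\text{if $k$ is assigned nothing,}\\
&p_i+s_k\ge b_{ik}&&\text{if the bidder controlling $k$ does not win $i$.}
\end{aligned}
$$

Their Theorem 5.2 asserts that solving DPP gives the lowest Walrasian price vector.

**Example:** Two bidders, $X$ and $Y$, submit the tables of Figure 1 for one unit each of items $A$ and $B$.

*Figure 1: Bid tables for which DPP gives no equilibrium*

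| | $X$, agent 1 | $X$, agent 2 | $Y$, agent 3 | $Y$, agent 4 |
|---|---|---|---|---|
| Item $A$ | 3 | 2 | 0 | 0 |
| Item $B$ | 3 | 0 | 4 | 0 |

The unique optimal assignment gives $A$ to agent 1 and $B$ to agent 3, so $z=7$. The equations of DPP reduce to $s_1=3-p_A$, $s_3=4-p_B$ and $s_2=s_4=0$. Its four inequalities become

$$p_B\ge p_A,\qquad p_B\ge0,\qquad p_A+4\ge p_B,\qquad p_A\ge0.$$

The objective is $7-p_A-p_B$, so the unique optimum has $p=(0,0)$. Adding sign constraints on $p$ and $s$ would not change it.

Bidder $X$ values either item alone at 3 and the pair at 5. At zero prices she demands only $\{A,B\}$. Every bundle demanded by $Y$ also contains $B$. Hence no allocation gives both bidders a demanded bundle, and the theorem fails.

The error is in the first claim of the original proof. It assumes that a bidder who prefers another bundle has a single agent who prefers an item she did not win. Here neither agent of $X$ gains on its own by taking $B$. Yet $X$ gains 2 by giving $B$ to agent 1 and passing $A$ to agent 2. DPP has deleted the constraint $p_A+s_2\ge2$, which recorded this possibility.

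## 5 Lowest Walrasian Equilibrium Prices

We keep every constraint of D while choosing the surpluses:

$$\max\Big\{\sum_{k\in K}s_k:\ (q,s)\text{ covers }K,\ \ c(q,s)=z\Big\}.\tag{R}$$

This linear program is feasible and its objective is at most $z$, so it has an optimal solution.

**Definition:** Given surpluses $s\ge0$, the *offer* of bidder $j$ for item $i$ is

$$m_{ij}(s)=\max_{k\in K_j}\,(b_{ik}-s_k)^+.$$

Let $h_i(s)$ and $\ell_i(s)$ be the highest and second-highest of the bidders' offers for $i$, counted with multiplicity. If there is only one bidder, put $\ell_i(s)=0$.

For fixed $s$, the cheapest choice of $q$ is $q_i=h_i(s)$ in D, and $q_i=p_i\vee m_{ij}(s)$ in (1). Thus

$$z=\min_{s\ge0}\Big\{\sum_{k\in K}s_k+\sum_i\sigma_ih_i(s)\Big\},\tag{2}$$

$$U_j(p)=\min_{s\ge0}\Big\{\sum_{k\in K_j}s_k+\sum_i\sigma_i\big(m_{ij}(s)-p_i\big)^+\Big\}.\tag{3}$$

Call $s$ *optimal* if it attains (2), or equivalently if it belongs to an optimal solution of D.

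**Theorem 5.1.** *Take any nonnegative bid tables and positive integer supplies.*

*(A) A price vector $p$ is Walrasian if and only if $\ell(s)\le p\le h(s)$ for some optimal $s$. It then forms an equilibrium with every efficient allocation.*

*(B) If $(q^*,s^*)$ solves R, then $p^*=\ell(s^*)$ is the lowest Walrasian price vector.*

*Proof.* **Part A:** Let $p\ge0$ and put $L(p)=\sigma\cdot p+\sum_jU_j(p)$. For any allocation,

$$L(p)-\sum_jv_j(x^j)=\sum_j\big[U_j(p)-u_j(x^j,p)\big]+p\cdot\Big(\sigma-\sum_jx^j\Big).$$

The terms on the right are nonnegative, and they all vanish exactly at an equilibrium. So $L(p)\ge z$, with equality if and only if $p$ is Walrasian, in which case every efficient allocation forms an equilibrium with $p$.

Different bidders have different agents, so we may add the minima in (3):

$$L(p)=\min_{s\ge0}\Big\{\sum_{k\in K}s_k+\sum_i\sigma_i\Big[p_i+\sum_j\big(m_{ij}(s)-p_i\big)^+\Big]\Big\}.\tag{4}$$

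If the offers for item $i$ are $m_1\ge m_2\ge\cdots$, its square bracket equals

$$m_1+(p_i-m_1)^++\sum_{t\ge2}(m_t-p_i)^+.$$

This is at least $h_i(s)$, with equality exactly when $\ell_i(s)\le p_i\le h_i(s)$. Comparing (4) with (2), we see that $L(p)=z$ if and only if some optimal $s$ gives equality for every item.

**Part B:** Let $(q,s)$ be any optimal solution of D, and apply Lemma 2.1 to it and $(q^*,s^*)$. The two new covers each cost at least $z$ and together cost $2z$, so $s\vee s^*$ is optimal. Since $s^*$ has the greatest total surplus, $s\le s^*$.

Offers cannot rise when surpluses rise, so $\ell(s^*)\le\ell(s)$ for every optimal $s$. By Part A, $\ell(s^*)$ is Walrasian and lies below every Walrasian vector. $\square$

To illustrate, return to Figure 1. An optimal cover has $q_A=3-s_1$, $q_B=4-s_3$ and $s_2=s_4=0$, and it must satisfy $q_B\ge q_A\ge2$. Problem R therefore gives $q^*=(2,2)$ and $s^*=(1,0,2,0)$. Bidder $X$ offers $(2,2)$ and bidder $Y$ offers $(0,2)$, so $p^*=(0,2)$. The lowest prices of the assignment dual overcharge for $A$, while DPP undercharges for $B$.

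We next show that $p^*$ remains lowest when nothing is required of unsold units. Eickhoff et al. (2024) prove the corresponding statement in their setting.

**Corollary 5.2.** *If $p\ge0$ and some allocation has $x^j\in D_j(p)$ for every $j$, then $p^*\le p$.*

*Proof.* Put $d=(p\vee p^*)-p\ge0$. Since bidder $j$ can keep $x^j$, we have $U_j(p+d)\ge U_j(p)-d\cdot x^j$. Summing and using $\sum_jx^j\le\sigma$ gives $L(p\vee p^*)\ge L(p)$. Lemma 3.1 now yields

$$L(p\wedge p^*)\le L(p^*)+L(p)-L(p\vee p^*)\le z.$$

Hence $p\wedge p^*$ is Walrasian, and $p^*\le p\wedge p^*\le p$. $\square$

The formula can also be written in terms of winners, which shows how it repairs DPP.

**Corollary 5.3.** *Fix an optimal assignment. Then $p_i^*$ is the least $p_i\ge0$ such that $p_i+s_k^*\ge b_{ik}$ for every agent $k$ whose bidder does not win the entire supply of $i$.*

*Proof.* We have $q^*=h(s^*)$. By complementary slackness, every bidder who wins a unit of $i$ offers $q_i^*$, and $q_i^*=0$ if a unit is unsold.

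If one bidder wins the entire supply, her offer is highest, so the best remaining offer is $\ell_i(s^*)$. Otherwise either two bidders make the highest offer or all offers are zero. In both cases the best offer over all bidders is $h_i(s^*)=\ell_i(s^*)$. $\square$

With one unit of each item, these are exactly the inequalities of DPP, but with the surpluses fixed at $s^*$.

If each bidder has a single agent, then $p^*=q^*$, the classical answer. Indeed, $p_i^*<q_i^*$ would force one agent to hold the entire supply of $i$, so that $\sigma_i=1$. Moving a small amount from $q_i^*$ to that agent's surplus would then improve R.

Finally, we record what can be saved of the original statement.

**Corollary 5.4.** *The prices $p$ in any optimal solution of DPP satisfy $\sigma\cdot p\le\sigma\cdot p^*$. If they are Walrasian, then $p=p^*$.*

*Proof.* The fixed optimal assignment gives an efficient allocation and realizes each bidder's value for her bundle. By Theorem 5.1, this allocation forms an equilibrium with $p^*$.

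Put $s_k=b_{ik}-p_i^*$ if $k$ is assigned $i$, and $s_k=0$ if $k$ is assigned nothing. The equations of DPP hold because unsold units have price zero. Its inequalities hold because no bidder gains by replacing an agent's holding with an item she did not win. So $p^*$ is feasible.

The objective of DPP equals $z-\sigma\cdot p$, which proves the first claim. If $p$ is Walrasian, then also $p\ge p^*$, and hence $p=p^*$. $\square$

## 6 Conclusions

Day and Raghavan correctly identify self-competition as the reason why the assignment dual can overprice items. The constraints responsible for it, however, also record how a bidder can rearrange items among her agents. Deleting them before the surpluses are determined can destroy equilibrium, as Figure 1 shows.

Their goal of computing lowest prices by linear programming is still met. One solves D and R, each with $|I|+|K|$ variables, and takes the second-highest offer for each item. Their gross substitutes theorem is correct, although the pricing formula does not need it. Their Theorem 5.3, on a dynamic auction, uses the false theorem in its proof, and we make no claim about it here.

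## References

Ausubel, L. 2006. An efficient dynamic auction for heterogeneous commodities. *American Economic Review* **96**(3), 602–629.

Ausubel, L. and P. Milgrom 2002. Ascending auctions with package bidding. *Frontiers of Theoretical Economics* **1**(1).

Day, R. W. and S. Raghavan. Assignment preferences and combinatorial auctions. Manuscript, University of Connecticut and University of Maryland. All statements and theorem numbers attributed to it refer to this version.

Demange, G., D. Gale, and M. Sotomayor 1986. Multi-item auctions. *J. of Political Economy* **94**(4), 863–872.

Eickhoff, K., S. T. McCormick, B. Peis, N. Rieken, and L. Vargas Koch 2024. A flow-based ascending auction to compute buyer-optimal Walrasian prices. *Networks*, doi:10.1002/net.22218. arXiv:2304.14262.

Gul, F. and E. Stacchetti 1999. Walrasian equilibrium with gross substitutes. *J. of Economic Theory* **87**, 95–124.

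Kelso, A. and V. Crawford 1982. Job matching, coalition formation, and gross substitutes. *Econometrica* **50**, 1483–1504.

Lehmann, B., D. Lehmann, and N. Nisan 2001. Combinatorial auctions with decreasing marginal utilities. *EC 2001*. Full version: arXiv:cs/0202015.

Milgrom, P. 2009. Assignment messages and exchanges. *American Economic Journal: Microeconomics* **1**(2), 95–113.

Murota, K. and A. Shioura 2026. Extension of excess demand ascending auction to multi-demand bidder model by discrete convex analysis approach. arXiv:2604.27765.

Nemhauser, G. and L. Wolsey 1999. *Integer and Combinatorial Optimization*. John Wiley and Sons.

Shapley, L. and M. Shubik 1971. The assignment game I: The core. *International J. of Game Theory* **1**, 111–130.
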